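# Denoising Without Deconvolution: Stability of the Posterior Mean for Bounded Signals under General Additive Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical Bayes denoising replaces a noisy measurement by its posterior mean under a learned prior. Learning the prior is a deconvolution problem and can be logarithmically slow. Under Gaussian noise, Tweedie's formula lets denoising escape this difficulty. We show that no such formula is needed. For bounded signals and any known square-integrable noise density, we bound a density-weighted distance between two posterior means in terms of the $L_2$ distance $\varepsilon$ between the two noisy densities. The bound is governed by the tails of the noise, and not by the decay or zeros of its characteristic function. For compactly supported noise it has order $\varepsilon\log\log(1/\varepsilon)$, which is sharp in the worst case.

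We apply this to the convolutional maximum mean discrepancy (convMMD) estimator with a fixed Matérn-type kernel and a sufficiently rich sieve. For supersmooth noise with exponential tails, its excess risk where the noisy density is at least $\rho$ is at most $(N\rho+\sqrt N)^{-1}$, up to logarithms, for every bounded prior. The previous guarantee was logarithmic in $N$. For some noise in this class, no method improves our bound by a power of $N$. For smooth noise with a regular log-concave envelope, a tilted kernel attains $N^{-1+o(1)}$ on the whole space.

## 1 Introduction

A noisy scientific catalogue raises two questions: how the underlying quantity is distributed, and what its value is for each object. In the additive model $Y=X+U$, the first is *deconvolution* and the second is *denoising*. Empirical Bayes methods answer the second through the first, by estimating the law of $X$ and reporting posterior means [13].

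Deconvolution is ill-posed. When the noise is supersmooth, a latent density of finite smoothness can be recovered only at a logarithmic rate [2, 5]. Whether individual estimates must also be this inaccurate is a separate question.

For Gaussian noise they need not be. Tweedie's formula writes the posterior mean in terms of the noisy density and its gradient, and it underlies the nearly parametric guarantees for nonparametric maximum likelihood [6, 14, 15]. For bounded priors on the line, Chen and Wu [3] recently obtained the exact minimax order $N^{-1}(\log N/\log\log N)^2$, matching the lower bound of [10].

For other noise laws, Raphan and Simoncelli [11] and Torres [17] express the numerator of the posterior mean as a linear operator applied to the noisy density. Pointwise rates are available when this operator can be controlled explicitly [1, 9]. For additive noise it involves the multiplier $\nabla\phi_m/\phi_m$, where $\phi_m$ is the noise characteristic function. In general this multiplier has poles and can grow arbitrarily fast.

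The difficulty matters most for simulation-based methods, which are designed to accept general noise. Vashistha, Sarkar and Farahi [19] fit a generative prior with the convMMD loss of [18] and then denoise by posterior means. They bound the excess risk by the latent $L_2$ error, so their guarantee inherits the deconvolution rate. They suggest that Tweedie's formula may give faster rates in the Gaussian case.

We show that faster rates hold far beyond that case. Instead of dividing by $\phi_m$, we study the logarithmic derivative of the *other* factor, the Fourier transform of the difference between two priors. Its zeros are also zeros of the transform of the difference between the noisy densities, and there they can be counted.

Our results assume bounded signals and a known square-integrable noise density. The main one is a stability inequality valid for every such noise (Theorem 3.1), with examples showing its sharpness (Theorem 3.2). For kernels with polynomial spectral decay, it improves the supersmooth guarantee of [19] from a power of $1/\log N$ to $N^{-1}$ up to logarithms (Corollary 3.4). Over the whole observation space, the worst-case exponent for supersmooth noise with exponential tails is $1/2$, and convMMD attains it (Corollary 3.4 and Theorem 3.5). Under a regular log-concave envelope, a tilted kernel restores the exponent $1$ for smooth noise (Theorem 3.6). If the envelope is also log-Lipschitz, denoising and estimation of the noisy density have the same minimax rate, up to logarithms and a parametric term (Theorem 3.7).

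## 2 Method

### 2.1 Problem Setup: Denoising Risk

We observe $N$ independent copies of $Y=X+U$ in $\mathbb R^d$, where $X\sim p$ and the independent noise $U$ has density $m$. A *prior* is any probability measure on the ball $\{|x|\le M\}$. It may be discrete or supported on a manifold. For a prior $q$, put
$$\tilde q=q*m,\qquad r_q=(xq)*m,\qquad \hat x_q=r_q/\tilde q,$$
with $\hat x_q=0$ where $\tilde q=0$. Thus $\hat x_q$ is the posterior mean, and $|\hat x_q|\le M$.

For a denoiser $\hat x$ and $\rho\ge0$, define
$$\mathcal R_\rho(\hat x,p)=\int_{\{\tilde p\ge\rho\}}|\hat x-\hat x_p|^2\,\tilde p .$$
Then $\mathcal R_0$ is the excess mean squared error over the Bayes rule on a fresh observation. The loss in [19] is the same integral over a compact set $\mathcal K$ on which $\tilde p\ge\rho>0$, so it is at most $\mathcal R_\rho$. We also use
$$D(q,p)=\|\tilde p\,(\hat x_q-\hat x_p)\|_2,\qquad\text{which satisfies}\qquad \mathcal R_\rho(\hat x_q,p)\le D(q,p)^2/\rho. \tag{1}$$

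### 2.2 convMMD Estimation over Sieve Classes

Write $\phi_v$ for the Fourier transform of a function or measure $v$. For a translation-invariant kernel $k$ bounded by $K$,
$$\operatorname{convMMD}_k(p,q,m)=\|\tilde q-\tilde p\|_k,\qquad \|v\|_k^2=(2\pi)^{-d}\int|\phi_v|^2\phi_k .$$
The training loss is $\hat L(q)=\operatorname{MMD}_k(P_N,\tilde q)$, where $P_N$ is the empirical law of the data. The estimator $\hat q$ minimizes $\hat L$, to within $N^{-1/2}$, over a sieve $\mathcal Q_N$ of priors.

We call the sieve *rich* if it approximates every prior to within $CN^{-1/2}$ in convMMD. The uniform laws on $N$ points of the ball form a rich sieve, since $N$ independent draws from $p$ give expected squared convMMD at most $K/N$.

## 3 Theoretical Guarantees

Assumptions are collected in Appendix A and proofs in Appendix B. We measure the noise tails by
$$T(R)=\max_{i\le d}\|m\,\mathbf 1_{\{|u_i|>R\}}\|_2 .$$

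**Theorem 3.1 (Stability of the posterior mean).** *There is an absolute constant $C_0$ with the following property. Let $m\in L_2(\mathbb R^d)$ be any noise density, let $p,q$ be priors on $\{|x|\le M\}$, and suppose $\|\tilde q-\tilde p\|_2\le\varepsilon$ with $\varepsilon>0$. Then, for every $R\ge M$,*
$$D(q,p)\le C_0\sqrt d\,\bigl(R\varepsilon+M\,T(R)\bigr)\log\Bigl(e+\log_+\frac{\|m\|_2}{\varepsilon}\Bigr).$$

Optimizing $R$ gives the following orders as $\varepsilon\to0$.

| Noise tails | Bound on $D(q,p)$ |
|---|---|
| Compact support | $\varepsilon\log\log(1/\varepsilon)$ |
| $T(R)\lesssim e^{-aR}$ | $\varepsilon\log(1/\varepsilon)\log\log(1/\varepsilon)$ |
| $T(R)\lesssim R^{-\kappa}$ | $\varepsilon^{\kappa/(\kappa+1)}\log\log(1/\varepsilon)$ |

In the worst case over each class of noises, the first row is exact. The others are exact up to the iterated logarithm, provided $\kappa\ge1/2$.

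**Theorem 3.2 (Sharpness).** *Let $d=1$ and $M=2$, and write $\varepsilon=\|\tilde q-\tilde p\|_2$. Each of the following holds along some sequence of triples $(p,q,m)$. In (a)–(c), $\varepsilon\to0$ and the noise densities are uniformly bounded.*

*(a) The noise is supported in $[-10,10]$, and $D\ge c\,\varepsilon\log\log(1/\varepsilon)$.*

*(b) $T(R)\le Ce^{-R}$ for $R\ge1$, and $D\ge c\,\varepsilon\log(1/\varepsilon)$.*

*(c) For any given $\kappa\ge1/2$, $T(R)\le CR^{-\kappa}$ for $R\ge1$, and $D\ge c\,\varepsilon^{\kappa/(\kappa+1)}$.*

*(d) The noise is supported in $[0,2]$, both $\|\tilde q-\tilde p\|_1$ and $\mathrm{KL}(\tilde p\,\|\,\tilde q)$ tend to zero, and $\|\tilde p(\hat x_q-\hat x_p)\|_1\ge c$.*

Part (d) shows that Theorem 3.1 has no $L_1$ analogue, with any modulus that is uniform over compactly supported noise. The Hilbert-space geometry, which MMD shares, is essential.

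### 3.1 Empirical Bayes Denoising Guarantees for convMMD

**Theorem 3.3 (From convMMD to denoising risk).** *Assume bounded priors and a kernel with polynomial spectral decay of order $\nu$ (A.1, A.2). Assume either exponential noise tails (A.3) or two-sided Fourier decay (A.4). Let $\operatorname{convMMD}_k(p,q,m)\le\eta$ with $0<\eta\le e^{-e}$, and put $L=\log(1/\eta)$.*

***Case A (finite smoothness).*** *If $\|\tilde q-\tilde p\|_{H^s}\le B$ for some $s>0$, set $E_\eta=\eta^{2s/(2s+\nu)}L\log L$.*

***Case B (supersmooth noise).*** *If A.5 holds with exponent $\gamma$, set $E_\eta=\eta\,L^{1+\nu/(2\gamma)}\log L$.*

*In both cases $\mathcal R_\rho(\hat x_q,p)\le CE_\eta^2/\rho$ for all $\rho>0$. Under A.3, also $\mathcal R_0(\hat x_q,p)\le CE_\eta L^{d/2}$.*

Case A applies to all pairs of priors when $m\in H^s$. Case B never requires a latent density.

*Remark.* With probability at least $1-\delta$, simultaneously for all priors $q$,
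$$\operatorname{convMMD}_k(p,q,m)\le\hat L(q)+\sqrt{K/N}\,\bigl(1+\sqrt{2\log(1/\delta)}\bigr). \tag{2}$$
This follows from the triangle inequality and the concentration bound in the proof of [19, Theorem 3.1]. The attained training loss therefore controls denoising, whether or not the optimizer found a global minimum. If a fraction $\alpha$ of the observations is replaced arbitrarily, (2) holds with the extra term $2\alpha\sqrt K$, as in [4].

**Corollary 3.4 (Denoising rates).** *(i) Assume A.1 and A.2, exponential tails (A.3), supersmooth noise (A.5), and a rich sieve. Then, for $0\le\rho\le1$,*
$$\sup_p\mathbb E\,\mathcal R_\rho(\hat x_{\hat q},p)\le\frac{C(\log N)^C}{N\rho+\sqrt N}.$$

*(ii) Assume the hypotheses of [19, Theorem 3.7], with latent smoothness $\beta$, noise exponent $\gamma$, and an ordinary-smooth kernel of exponent $\nu$. Put $\ell_N=(\log N\,\log\log N)^2$. The excess risk on $\mathcal K$ has the following orders in probability.*

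| Noise | Bound in [19] | New bound |
|---|---|---|
| Ordinary smooth | $N^{-2\beta/(2\beta+2\gamma+\nu)}$ | $N^{-2(\beta+\gamma)/(2\beta+2\gamma+\nu)}\,\ell_N$ |
| Supersmooth | $(\log N)^{-2\beta/\gamma}$ | $N^{-1}(\log N)^{\nu/\gamma}\,\ell_N$ |

The dependence on $\rho$ in (i) is necessary.

**Theorem 3.5 (Lower bound).** *For every $d\ge1$, $M>0$ and $\gamma\in(0,1)$, there are a fixed noise density satisfying A.3 and A.5 with exponent $\gamma$, and a number $\rho_0>0$, such that*
$$\inf_{\hat x}\sup_p\mathbb E\,\mathcal R_\rho(\hat x,p)\ge\frac{N^{-o(1)}}{N\rho+\sqrt N}$$
*uniformly in $0\le\rho\le\rho_0$. The infimum is over all denoisers built from the sample and the known noise law.*

### 3.2 Guarantees on the Whole Observation Space

The noise in Theorem 3.5 has deep valleys. We now exclude these by assuming $m\asymp e^{-V}$, where $V\ge0$ is convex with Lipschitz gradient (A.6).

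Let $\ell=\log N$ and $\mathcal Z=\{z\in\mathbb Z^d:V(z)\le4\ell\}$. Define
$$\lambda_z=\tfrac12(1-1/\ell)\nabla V(z),\qquad w_z(y)=e^{V(z)/2+\lambda_z\cdot(y-z)},$$
$$k_N(y,y')=k(y-y')\sum_{z\in\mathcal Z}w_z(y)w_z(y').$$
This positive semidefinite kernel gives extra weight to the tails. The resulting loss is still simulation-based.

**Theorem 3.6 (Tilted convMMD).** *Assume A.1, A.2 and the envelope condition A.6, and suppose that $m$ has bounded derivatives of every order. Let $\hat q$ minimize $\operatorname{MMD}_{k_N}(P_N,\tilde q)$ over all priors, to within $N^{-1/2}$. Then*
$$\sup_p\mathbb E\,\mathcal R_0(\hat x_{\hat q},p)\le N^{-1+o(1)}.$$

Examples include nondegenerate correlated Gaussian noise, logistic noise, and finite mixtures of centred isotropic Gaussians.

Our last result needs no smoothness of $m$. For a class $\mathcal P$ of priors, define the minimax risks
$$\mathfrak R_N=\inf_{\hat x}\sup_{p\in\mathcal P}\mathbb E\,\mathcal R_0(\hat x,p),\qquad 
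\mathfrak D_N=\inf_{\hat f}\sup_{p\in\mathcal P}\mathbb E\int\frac{(\hat f-\tilde p)^2}{m}.$$

**Theorem 3.7 (Equivalence with density estimation).** *Assume A.1 and A.6, with $V$ Lipschitz. Let $\mathcal P$ be convex and contain priors $\pi_+,\pi_-$ supported in $\{x_1\ge M/2\}$ and $\{x_1\le-M/2\}$, respectively. Then*
$$c\,\mathfrak D_N\le\mathfrak R_N\le C(\log N)^C\,(\mathfrak D_N+N^{-1}).$$

This covers every noise density within constant factors of a Laplace density, however irregular. The class $\mathcal P$ can consist of all priors, or of those in a sufficiently large Sobolev ball.

## 4 Conclusion

The stability of deconvolution depends on the Fourier decay of the noise. For bounded signals, the stability of denoising can be controlled through its spatial tails alone. Under light tails, a generative model that fits the noisy density in $L_2$ therefore denoises well, even when its latent distribution is inaccurate.

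**Limitations.** The noise is additive, known and identically distributed. The statistical rates are for fixed dimension, and A.2 excludes the Gaussian kernel. Their logarithmic factors are not optimized, and sharper ones are known for Gaussian noise [3]. We do not analyze the optimizer or the Monte Carlo evaluation of posterior means.

## Appendix A. Assumptions

Unless called absolute, the positive constants $c,C$ may depend on $d$, $M$, the noise, the kernel and the stated smoothness parameters. They do not depend on $p,q,N,\eta$ or $\rho$. In Theorem 3.2 they are uniform along each sequence. We take $N\ge3$.

**A.1 (Model).** The noise is independent of $X$ and has a known density $m\in L_2(\mathbb R^d)$. True and fitted priors are supported in $\{|x|\le M\}$.

**A.2 (Kernel).** The kernel is continuous, integrable, translation invariant and bounded by $K$, with $\phi_k(t)\ge c(1+|t|)^{-\nu}$. Laplace and Matérn kernels qualify.

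**A.3 (Exponential tails).** $m(u)\le Be^{-a|u|}$ for some $a,B>0$.

**A.4 (Two-sided Fourier decay, as in [19]).** For some $\gamma>0$, either $|\phi_m(t)|\asymp(1+|t|^2)^{-\gamma/2}$, or $|\phi_m(t)|\asymp e^{-c_m|t|^\gamma}$ with $c_m>0$.

**A.5 (Supersmooth noise).** $|\phi_m(t)|\le Be^{-a|t|^\gamma}$ for some $a,B,\gamma>0$. Zeros are allowed.

**A.6 (Log-concave envelope).** $ce^{-V}\le m\le Ce^{-V}$, where $V\ge0$ is convex and $\nabla V$ is Lipschitz. A convex Lipschitz $V$ qualifies after mollification, which changes it by a bounded amount.

## Appendix B. Proofs

As in the Gaussian analysis of [3], we reduce to the numerator of the posterior mean, using
$$\tilde p\,(\hat x_q-\hat x_p)=(r_q-r_p)-\hat x_q\,(\tilde q-\tilde p). \tag{3}$$
It remains to bound $(x\mu)*m$ in terms of $\mu*m$. The qualitative implication $\mu*m=0\Rightarrow(x\mu)*m=0$ is a step in classical proofs of Titchmarsh's convolution theorem [7]. Proposition B.2 is a quantitative form of that step.

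### B.1 Proof of Theorem 3.1

All constants in this subsection are absolute. We use Landau's lemma [16, §3.9, Lemma $\alpha$]: if $f$ is analytic and $|f(z)/f(0)|<e^A$ on $|z|\le2r$, with $A>1$, then
$$\Bigl|\frac{f'(0)}{f(0)}+\sum_{|z_j|\le r}\frac1{z_j}\Bigr|\le\frac{CA}{r},$$
where the $z_j$ are the zeros of $f$, counted with multiplicity. The function $F^*$ below is a variant of Peetre's maximal function [8].

**Lemma B.1.** *Let $f,g$ be entire, with $|f(z)|\le e^{|\operatorname{Im}z|}$. Put $F=fg$ and $F^*(t)=\sup_{z\in\mathbb C}|F(t+z)|e^{-4|z|}$. At every real $t$ with $F(t)\ne0$,*
$$|f'(t)g(t)|\le CF^*(t)+C|F(t)|\log\Bigl(1+\log\frac1{|f(t)|}\Bigr).$$

*Proof.* Translate so that $t=0$, and assume $F^*(0)<\infty$. Put
$$u=F^*(0)/|F(0)|\ge1,\qquad r=1+\log(1/|f(0)|)\ge1.$$
On $|z|\le2r$ we have $|f(z)/f(0)|<e^{3r}$. Landau's lemma gives
$$|f'(0)/f(0)|\le C+\sum_{|z_j|\le r}|z_j|^{-1}.$$

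Every zero of $f$ is a zero of $F$ of at least the same multiplicity. Jensen's formula for $F$ therefore gives, for all $s>0$,
$$\prod_{|z_j|\le s}\frac{s}{|z_j|}\le ue^{4s}.$$
Applying this at radius $es$ shows that the number $n(s)$ of zeros of $f$ in $|z|\le s$ is at most $\log u+4es$.

For numbers $a_j\ge1$ we have $\sum(a_j-1)\le\prod a_j$. Hence
$$\sum_{|z_j|\le1}|z_j|^{-1}\le n(1)+e^4u\le Cu.$$
For $i\ge0$, the shell $2^i<|z|\le2^{i+1}$ contributes at most $2^{-i}\log u+8e$. At most $1+\log_2r$ shells are needed. Thus $|f'(0)/f(0)|\le C(u+\log r)$. Multiply by $|F(0)|$. ∎

**Proposition B.2.** *Let $\mu$ be a complex measure on $\mathbb R^d$ of total variation at most $1$, supported in $\{|x_1|\le M\}$. Let $v\in L_2(\mathbb R^d)$ be complex-valued, with $\|\mu*v\|_2\le\varepsilon$ and $\varepsilon>0$. For $R\ge M$,*
$$\|(x_1\mu)*v\|_2\le C\bigl(R\varepsilon+M\|v\mathbf 1_{\{|u_1|>R\}}\|_2\bigr)\log\Bigl(e+\log_+\frac{\|v\|_2}\varepsilon\Bigr).$$

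*Proof.* Rescale the first coordinate so that $R=1$ and $M\le1$. The left side is at most $M\|v\|_2$, so we may assume $\varepsilon\le\|v\|_2$. Frequency-side norms use the Plancherel normalization.

Let $f=\phi_\mu$ and write $g=\phi_v=g_0+g_1$, where $g_0$ is the transform of $v\mathbf 1_{\{|u_1|\le1\}}$. On real arguments, $|f|\le1$ and $|\partial_1f|\le M$. Define
$$F=fg_0,\qquad G=|fg|+M|g_1|,\qquad S=\{|f|\le M\}.$$
Then $\|G\|_2\le\varepsilon+M\|g_1\|_2$. Outside $S$ we have $|(\partial_1f)g|\le G$, and everywhere $|(\partial_1f)g_1|\le G$. It remains to bound $(\partial_1f)g_0$ on $S$.

Fix the last $d-1$ frequency coordinates. For almost every choice, $f$ and $g_0$ satisfy the hypotheses of Lemma B.1 in the first coordinate, and $F\in L_2(\mathbb R)$ has spectrum in $[-2,2]$. If $F\equiv0$ on this line, then $f'g_0\equiv0$. Otherwise the lemma applies almost everywhere on it.

**The maximal term.** Let $\zeta$ be the inverse transform of a fixed smooth cutoff that equals $1$ on $[-2,2]$ and is supported in $[-3,3]$. Then
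$$F(t+z)=\int F(s)\zeta(t-s+z)\,ds.$$
For real $x$ and complex $z$, integration by parts gives
$$|\zeta(x+z)|\le C(1+|x+z|)^{-3}e^{3|z|}\le C(1+|x|)^{-3}e^{4|z|}.$$
If $t\in S$, then $|f(s)|\le M(1+|s-t|)$. Since $F=fg-fg_1$, this gives $|F(s)|\le(1+|s-t|)G(s)$. Consequently
$$F^*(t)\le C\int\frac{G(s)}{(1+|s-t|)^2}\,ds\qquad(t\in S).$$
Young's inequality, followed by integration over the other coordinates, gives $\|F^*\mathbf 1_S\|_2\le C\|G\|_2$.

**The logarithmic term.** Let $\delta=(\varepsilon/\|v\|_2)^2$. On $S$ we have $|F|\le G$. Where $|f|\ge\delta$, the term is therefore at most $CG\log(1+\log(1/\delta))$. Where $|f|<\delta$, it is at most $C|g_0||f|^{1/2}\le C\sqrt\delta\,|g_0|$, whose norm is at most $C\varepsilon$. Adding the bounds proves the proposition. ∎

Apply the proposition in each coordinate, with $\mu=(q-p)/2$ and $v=m$. By (3), $D(q,p)\le\|r_q-r_p\|_2+M\varepsilon$. Theorem 3.1 follows. ∎

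### B.2 Proof of Theorem 3.2

**Reduction to complex functions.** Let $p,m_0$ be bounded, compactly supported densities. Let $a,b$ be complex functions with $|a|\le p$ and $|b|\le m_0$. Define densities
$$q\propto p+\operatorname{Re}(e^{i\omega x}a),\qquad m\propto m_0+\operatorname{Re}(e^{i\omega u}b).$$
As $\omega\to\infty$, the Riemann–Lebesgue lemma shows that the normalizing constants tend to $1$, and that convolutions of terms with different modulation frequencies tend to zero pointwise. By dominated convergence, in both $L_1$ and $L_2$,
$$\tilde q-\tilde p=\tfrac12\operatorname{Re}(e^{i\omega y}\,a*b)+o(1),\qquad r_q-r_p=\tfrac12\operatorname{Re}(e^{i\omega y}\,(xa)*b)+o(1).$$
For $s\in\{1,2\}$, periodic averaging gives $\|\operatorname{Re}(e^{i\omega y}v)\|_s\to c_s\|v\|_s$ with $c_s>0$. Also $m\le3m_0$ for large $\omega$. In view of (3), it suffices to construct $a,b$ for which $(xa)*b$ is suitably larger than $a*b$, and then take $\omega$ large.

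**(a)** Write $\operatorname{sinc}t=\sin t/t$. For $n\ge2$, put
$$P(t)=\prod_{j=1}^n(1-t/j),\qquad f(t)=P(t)\operatorname{sinc}^{n+2}(t/n),\qquad g(t)=\frac{\operatorname{sinc}^3(\pi t)}{P(t)}.$$
These are entire, and $f,g$ have exponential types at most $2$ and $3\pi$. On the real line,
$$|f(t)|\le(2n)^{n+2}(1+|t|)^{-2},\qquad |g(t)|\le2^nn!\operatorname{sinc}^2(\pi t).$$
For the second bound, at most one $j\in\{1,\dots,n\}$ has $|t-j|<1/2$, and for that index $|\operatorname{sinc}\pi t|\le2|t-j|$.

Let $a,b$ be the inverse transforms of $f,g$, each multiplied by $n^{-An}$. By the Paley–Wiener theorem they are supported in $[-2,2]$ and $[-10,10]$. For a large fixed $A$, they are dominated by the uniform densities $p,m_0$ on these intervals.

We have $|fg|\le|\operatorname{sinc}\pi t|^3$ on the real line. On $|t|\le1/2$, we have $|fg|\ge c$ and
$$|f'/f|\ge\sum_{j=1}^n\frac1{j+1/2}-C\ge\log n-C.$$
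Hence $\|a*b\|_2\asymp n^{-2An}$, and $\|(xa)*b\|_2\ge c\log n\,\|a*b\|_2$ for large $n$. Since $\log\log(n^{2An})\asymp\log n$, part (a) follows.

**(b), (c)** Let $r$ be large and $0<\tau\le r^{-1/2}$. Take
$$p=\tfrac12\mathbf 1_{[-1,1]},\quad a=xp,\quad b(u)=\frac{\tau}{2\sqrt r}\Bigl(1-\frac{|u|}r\Bigr)_+,\quad m_0=b+\Bigl(1-\int b\Bigr)p.$$
Since $\int a=0$, we have $\|a*b\|_2\le C\|b'\|_2\le C\tau/r$. The nonnegative function $(xa)*b$ has mass $\tau\sqrt r/6$ on an interval of length $2r+2$, so its $L_2$ norm is at least $c\tau$.

Thus $\varepsilon\le C\tau/r$ and $D\ge c\tau$. Also $T(R)\le C\tau$ for $1\le R<r$, and $T(R)=0$ for $R\ge r$. Choose $\tau=e^{-r}$ for (b) and $\tau=r^{-\kappa}$ for (c).

**(d)** We imitate a standard failure of the Armendariz property [12] in rings with nilpotent elements. For signs $s_1,\dots,s_n$, let
$$h_1=\frac1n\sum_is_i\delta_{i/n^2},\qquad h_2=\frac1n\sum_is_i\delta_{i/n^3}.$$
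Independent random signs satisfy $\mathbb E\sum_l(\sum_{i+j=l}s_is_j)^2\le3n^2$. By Cauchy–Schwarz, some choice makes the total variations of $h_1*h_1$ and $h_2*h_2$ at most $Cn^{-1/2}$. In contrast, $h_1*h_2$ has $n^2$ distinct atoms, separated by at least $n^{-3}$, and total variation $1$.

Let $v$ be the uniform density on $[0,n^{-4}]$, and set
$$a=\tfrac14(h_1+h_2*\delta_1)*v,\qquad b=\tfrac12(h_1-h_2*\delta_1)*v,\qquad p=2|a|,\qquad m_0=|b|.$$
The cross terms in $a*b$ cancel, so $\|a*b\|_1\to0$. On the other hand, $xa=\frac14h_2*\delta_1*v+o(1)$ in $L_1$, so $\|(xa)*b\|_1\to1/8$. Finally, $1/3\le\tilde q/\tilde p\le2$ for large $\omega$, so convergence in $L_1$ implies convergence in KL. ∎

### B.3 Proofs of Theorem 3.3 and Corollary 3.4

Write $\Delta=\tilde q-\tilde p$. By A.2, for $\Omega\ge1$,
$$\|\Delta\|_2^2\le C\Omega^\nu\|\Delta\|_k^2+C\int_{|t|>\Omega}|\phi_\Delta|^2. \tag{4}$$
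In Case A the last term is at most $C\Omega^{-2s}$. Taking $\Omega=\eta^{-2/(2s+\nu)}$ gives $\|\Delta\|_2\le C\eta^{2s/(2s+\nu)}$. In Case B, use $|\phi_\Delta|\le2|\phi_m|$ and $\Omega=CL^{1/\gamma}$ to get $\|\Delta\|_2\le C\eta L^{\nu/(2\gamma)}$.

Under A.3, choose $R=CL$ so that $T(R)\le\eta$. Theorem 3.1 gives $D(q,p)\le CE_\eta$.

Under A.4, note that $\|\mu*m\|_2$ and $\|(x_i\mu)*m\|_2$ depend on $m$ only through $|\phi_m|$. We may therefore apply Proposition B.2 to any $v$ with $|\phi_v|\asymp|\phi_m|$. In the ordinary-smooth case take $\phi_v=(1+|t|^2)^{-\gamma/2}$, which is square-integrable by A.1. In the supersmooth case take $\phi_v=e^{-c_mQ}$, where
$$Q(t)=\sum_{0\le j<\gamma/2}(-1)^j\binom{\gamma/2}{j}(1+|t|^2)^{\gamma/2-j}.$$
The binomial expansion shows that $Q(t)-|t|^\gamma$ is bounded.

Both choices extend analytically in each coordinate to $|\operatorname{Im}t_i|\le1/2$. There they are bounded by $C(1+|\operatorname{Re}t|)^{-\gamma}$ and $Ce^{-c|\operatorname{Re}t|^\gamma}$, respectively. The Paley–Wiener theorem for a strip gives $e^{|u_i|/4}v\in L_2$. Taking $R=CL$ again yields $D(q,p)\le CE_\eta$.

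Now (1) bounds $\mathcal R_\rho$. Under A.3, $Y$ lies in a ball of radius $CL$ with probability at least $1-\eta$. Hence $\mathbb P(\tilde p(Y)<\rho)\le C\rho L^d+\eta$, and
$$\mathcal R_0\le CE_\eta^2/\rho+C\rho L^d+C\eta.$$
Choosing $\rho=E_\eta L^{-d/2}$ proves Theorem 3.3.

For Corollary 3.4(i), richness and the concentration bound behind (2) give $\operatorname{convMMD}_k(p,\hat q,m)\le C\sqrt{\log N/N}$ with probability at least $1-1/N$. On this event, take the smaller of the two bounds in Case B. Off it, the risk is at most $4M^2$.

For (ii), the hypotheses of [19] include A.4, a bounded noise density, and $\inf_{\mathcal K}\tilde p>0$. The oracle inequality and sieve assumption there give $\operatorname{convMMD}_k(p,\hat q,m)=O_p(N^{-1/2})$. For ordinary-smooth noise, their latent Sobolev bounds give Case A with $s=\beta+\gamma$. For supersmooth noise, Case B applies. ∎

### B.4 Proof of Theorem 3.5

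Rescale so that $M=1$, and first let $d=1$.

**The noise.** Fix $\gamma'\in(\gamma,1)$ and $b\ge2$ with $(b/\gamma-1)\gamma'>b$. Choose the following functions in the Gevrey class of order $1/\gamma'$:

- an even probability density $\chi$ supported in $[-1,1]$;
- $0\le\psi\le1$, equal to $1$ on $[-7,7]$ and supported in $[-8,8]$;
- $0\le h\le1$, equal to $1$ on $\{5\le|u|\le10\}$ and supported in $\{4\le|u|\le11\}$.

Their transforms, and those of $x\chi$ and $x^2\chi$, are bounded by $Ce^{-c|t|^{\gamma'}}$. Let $\psi_j,h_j$ be the translates by $30j$. Put $\delta_j=e^{-j^b}$ and $\omega_j=j^{b/\gamma}$, and define the density
$$m(u)=c_0\sum_{j\ge1}\bigl\{e^{-j}h_j(u)+\delta_j\psi_j(u)(1+\cos\omega_ju)\bigr\}.$$
It satisfies A.3. It also satisfies A.5, because $\delta_j=e^{-\omega_j^\gamma}$, the sum $\sum\delta_j^{1/2}$ is finite, and $\omega_j^\gamma+|t\pm\omega_j|^\gamma\ge|t|^\gamma$.

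**Two priors.** Fix a large $j$ and $0<\tau\le1$. Let $\mu(x)=x\chi(x)\cos\omega_jx$ and $p_\pm=\chi\pm\tau\mu$. These are priors, since $\mu$ is odd and $|\mu|\le\chi$.

By the Fourier bounds, convolving two of the above bumps, modulated at frequencies $\omega$ and $\omega'$, gives a function bounded by $Ce^{-c|\omega-\omega'|^{\gamma'}}$. Its support has bounded length. Unequal frequencies in $\mu$ and $m$ differ by at least $j^{b/\gamma-1}$. Summing over the blocks of $m$, we get for $l=0,1$
$$(x^l\mu)*m=\tfrac12c_0\delta_j\cos(\omega_jy)\,\bigl((x^{l+1}\chi)*\psi_j\bigr)+O(\delta_j^3), \tag{5}$$
with the remainder bounded in both $L_1$ and $L_\infty$.

**Indistinguishability.** Since $\int x\chi=0$, the main term for $l=0$ is supported in $\{6\le|y-30j|\le9\}$. On that set $\chi*m\ge c_0e^{-j}$. Elsewhere, use $|\mu*m|\le\chi*m$ and the $L_1$ bound in (5). This gives
$$\int\bigl(\sqrt{\tilde p_+}-\sqrt{\tilde p_-}\bigr)^2\le2\tau^2\int\frac{(\mu*m)^2}{\chi*m}\le C\tau^2e^j\delta_j^2. \tag{6}$$

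**Separation.** On $I_j=\{|y-30j|\le3\}$, as $j\to\infty$,
$$\tilde p_\pm=c_0\delta_j(1+o(1)),\qquad \mu*m=O(\delta_j^3),$$
$$(x\mu)*m=\tfrac12c_0\delta_j\cos(\omega_jy)\int x^2\chi+O(\delta_j^3).$$
By (3), $\int_{I_j}|\hat x_{p_+}-\hat x_{p_-}|^2\ge c\tau^2$. Fix $c_1\le1$ such that $\tilde p_\pm\ge c_1\delta_j$ on $I_j$ for all large $j$.

Put $\rho_*=\max(\rho,N^{-1/2})$, and let $j$ be the largest index with $c_1\delta_j\ge\rho_*$. This index is large when $\rho_0$ is small and $N$ is large. Take $\tau^2=c_2e^{-j}/(N\delta_j^2)\le1$. For small $c_2$, (6) puts the two sample laws within total variation distance $1/2$. Le Cam's two-point inequality bounds the minimax risk below by
$$c\tau^2\delta_j\ge\frac{c\,e^{-j}}{N\rho_*}\cdot\frac{\delta_{j+1}}{\delta_j}\ge\frac{c\exp\{-C(\log N)^{1-1/b}\}}{N\rho_*},$$
where we used $j^b\le\log N$.

For $d>1$, use the noise $m(u_1)\prod_{i\ge2}\chi(u_i)$ and place the priors on the first axis. The Hellinger distance is unchanged. Replace $I_j$ by its product with a fixed box on which $\prod_{i\ge2}\chi(u_i)$ is bounded below. ∎

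### B.5 Proofs of Theorems 3.6 and 3.7

For the upper bounds we may take $N$ large. Under A.6, integrability and convexity give $V(u)\ge c|u|-C$, so $|\mathcal Z|\le C\ell^d$. Nonnegativity and the Lipschitz gradient give $|\nabla V|^2\le CV$.

Let $\Gamma$ denote a factor of the form
$$C\ell^C\exp\Bigl(C\max_{z\in\mathcal Z}|\nabla V(z)|\Bigr),$$
with constants that may change. Then $\Gamma=N^{o(1)}$, and $\Gamma\le C\ell^C$ if $V$ is Lipschitz.

The tangent-plane inequality for $V$ gives $2\log w_z\le4+(1-1/\ell)V$. Therefore
$$w_z^2m\le Ce^{-V/\ell},\qquad w_zm\le Ce^{-V/2}. \tag{7}$$

**Lemma B.3.** *Under A.1 and A.6, for all priors $p,q$ and $\Delta=\tilde q-\tilde p$,*
$$\mathcal R_0(\hat x_q,p)\le\Gamma\Bigl(\sum_{z\in\mathcal Z}\|w_z\Delta\|_2^2+N^{-1}\Bigr).$$

*Proof.* Put $\mu_z=e^{\lambda_z\cdot x}(q-p)$ and $m_z=w_zm$. The measure $\mu_z$ has total variation at most $\Gamma$, and
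$$w_z\Delta=\mu_z*m_z,\qquad w_z(r_q-r_p)=(x\mu_z)*m_z.$$
By (7), $m_z\le Ce^{-c|u|}$ uniformly in $z$. Apply Proposition B.2 to $\mu_z/\Gamma$, with $R=C\ell$ and $\varepsilon=\|w_z\Delta\|_2+N^{-1}$. Together with (3), this gives
$$\|w_z\tilde p\,(\hat x_q-\hat x_p)\|_2\le\Gamma\bigl(\|w_z\Delta\|_2+N^{-1}\bigr).$$

On the unit cube centred at $z$, we have $\tilde p\ge e^{-V(z)}/\Gamma$ and $w_z^2\ge e^{V(z)}/\Gamma$. Hence $\tilde p\le\Gamma w_z^2\tilde p^2$ there. Squaring the last display and summing bounds the risk on the union of these cubes.

If $V(U)\le2\ell$, the lattice point $z$ nearest to $Y$ satisfies $V(z)\le2\ell+C\sqrt\ell\le4\ell$. So $Y$ misses the union with probability at most $Ce^{-\ell}\int e^{-V/2}\le C/N$. The loss there is at most $4M^2$. ∎

**Proof of Theorem 3.6.** By (7), $\mathbb E\,k_N(Y,Y)\le\Gamma$, and hence $\mathbb E\operatorname{MMD}_{k_N}^2(P_N,\tilde p)\le\Gamma/N$. Let $\Delta=\hat q*m-\tilde p$. Comparing the loss of $\hat q$ with that of $p$ gives
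$$\mathbb E\sum_z\|w_z\Delta\|_k^2=\mathbb E\operatorname{MMD}^2_{k_N}(\hat q*m,\tilde p)\le\Gamma/N.$$

Fix an integer $s\ge1$. Since the derivatives of $m$ up to order $2s$ are bounded, the interpolation inequality on a unit ball gives
$$|\partial^\alpha m(u)|^2\le C\sup_{|u'-u|\le1}m(u')\qquad(|\alpha|\le s).$$
By (7), $w_z(u)^2|\partial^\alpha m(u)|^2\le\Gamma e^{-c|u|/\ell}$. Leibniz's rule then gives $\|m_z\|_{H^s}\le\Gamma$, and so $\|w_z\Delta\|_{H^s}\le\Gamma$.

Apply (4) to each $w_z\Delta$ with $\Omega=N^{1/(2s+\nu)}$. Lemma B.3 gives
$$\mathbb E\,\mathcal R_0(\hat x_{\hat q},p)\le\Gamma N^{-2s/(2s+\nu)}.$$
Since $s$ is arbitrary, the theorem follows. ∎

**Proof of Theorem 3.7.** Because $V$ is Lipschitz, $\tilde q\asymp m$ uniformly over all priors.

For the upper bound, take any density estimator $\hat f$. Choose a prior $\hat q$ whose noisy density is, to within $1/N$, closest to $\hat f$ in $L_2(1/m)$. A countable dense subset makes this choice measurable. In that norm,
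$$\|\hat q*m-\tilde p\|\le2\|\hat f-\tilde p\|+1/N.$$
By (7), $w_z^2\le C/m$. Lemma B.3 now gives the upper bound.

For the lower bound, let $p\in\mathcal P$ and put $p_\pm=\theta p+(1-\theta)\pi_\pm\in\mathcal P$. A sample from $\tilde p$ becomes a sample from $\tilde p_\pm$ if each observation is independently replaced, with probability $1-\theta$, by a draw from $\tilde\pi_\pm$.

Fix $\theta>0$ small enough that $\theta\tilde p/\tilde p_\pm\le1/8$ for all priors $p$. The first coordinate $z_\pm$ of $\hat x_{p_\pm}$ then satisfies $\pm z_\pm\in[M/4,M]$. Subtracting the two identities
$$z_\pm\tilde p_\pm=\theta r_{p,1}+(1-\theta)r_{\pi_\pm,1}$$
eliminates $r_{p,1}$ and gives
$$\tilde p=\frac{1-\theta}{\theta}\cdot\frac{r_{\pi_+,1}-r_{\pi_-,1}-z_+\tilde\pi_++z_-\tilde\pi_-}{z_+-z_-}.$$
At each $y$, the right side is a known function of $(z_+,z_-)$. It is $Cm(y)$-Lipschitz on $[M/4,M]\times[-M,-M/4]$.

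Run any denoiser on the two modified samples, obtaining $\hat x^+$ and $\hat x^-$. Clip their first coordinates to these intervals and substitute them into the formula. The resulting estimator $\hat f$ satisfies
$$\int\frac{(\hat f-\tilde p)^2}{m}\le C\bigl\{\mathcal R_0(\hat x^+,p_+)+\mathcal R_0(\hat x^-,p_-)\bigr\}.$$
Averaging $\hat f$ over the auxiliary randomness does not increase its risk. Hence $\mathfrak D_N\le C\,\mathfrak R_N$. ∎
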